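# The price of uniformity in median-of-means sparse recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—The iterative median-of-means algorithm of Fuchs, Krahmer, and Kueng recovers one fixed $s$-sparse vector from nearly linearly many measurements, given iid. matrix entries with a bounded fourth moment. We determine how many measurements it needs to recover all $s$-sparse unit vectors in $\mathbb R^n$ with the same matrix.**

**If $n$ is a sufficiently large fixed power of $s$, the answer is, up to logarithmic factors, $s^{8/5}$ for the worst entry distribution and $s^{4/3}$ for the worst symmetric distribution with bounded density. These exponents are attained by a Pareto and a Student-t distribution. The lower bounds hold for every block size $J\ge2$, every odd number $K\ge3$ of blocks, every number of iterations on fresh measurements, and all thresholds fixed in advance. The upper bounds also hold when measurements are reused.**

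## I. Introduction

Guarantees in compressed sensing that rest on the Restricted Isometry Property are *uniform*: one draw of the matrix $A\in\mathbb R^{m\times n}$ allows every $s$-sparse $x$ to be recovered from $y=Ax$ [1]. Heavy-tailed matrices generally lack this property. Fuchs, Krahmer, and Kueng [2] (see also [3]) therefore built a greedy algorithm on a median-of-means estimator. It needs only $s$ measurements, up to logarithmic factors, but its guarantee concerns a single $x$ chosen independently of $A$. We ask whether this restriction can be removed.

Throughout, the entries of $A$ are iid. copies of a real random variable $a$ with

$$E[a]=0,\qquad E[a^2]=1,\qquad E[a^4]\le\sigma^2 .$$

Up to scaling, this is the real case of the model in [2]. There is no information-theoretic obstacle, since $l_0$-minimization succeeds uniformly with $\mathcal O(s\log(en/s))$ such measurements [4].

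Robust gradient estimates are also combined with hard thresholding in [5], [6]. To control the estimator uniformly, Zhou et al. [6] use on the order of $s\log n$ blocks. With the blocks of size $s$ that the Chebyshev argument of [2] requires, this route costs $s^2\log n$ measurements. Related negative results concern other tasks: entrywise recovery under adversarial noise [7], adaptive queries to CountSketch [8], and Euclidean mean estimation [9]. We know of no earlier superlinear lower bound or subquadratic uniform upper bound for the algorithm of [2].

We prove both. Let $n$ be a large fixed power of $s$, and let the block size $J$ exceed a constant times $\log n$ plus the number of iterations. Theorems 6 and 10 then show that the worst-case number of measurements per iteration is

$$\frac{s^2}{J^2}+s^{3/2}\sqrt J+sJ$$

up to a factor $\mathcal O(\log n)$. The minimum is of order $s^{8/5}$ and occurs at $J\approx s^{1/5}$. For the Student-t matrices used in the experiments of [2], the optimal total is $s^{4/3}$ up to logarithms, at $J\approx s^{1/3}$.

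Two ideas are borrowed. Selecting columns with rare large entries goes back to the counterexamples for basis pursuit in [4]. Analyzing median-of-means through the Berry–Esseen theorem follows Minsker [10].

## II. Median-of-Means and Its Blind Spots

A *batch* consists of $M:=JK$ rows, grouped into blocks $B^{(1)},\dots,B^{(K)}\in\mathbb R^{J\times n}$. We always assume that $J\ge2$, that $K\ge3$ is odd, and that $4\le s\le n$. The estimator is the entrywise median

$$\hat\mu(v)=\operatorname{median}\{\bar X^{(1)}(v),\dots,\bar X^{(K)}(v)\},\qquad \bar X^{(k)}(v)=\tfrac1J B^{(k)\top}B^{(k)}v .$$

The matrix $A$ consists of $L$ batches with estimators $\hat\mu^{(1)},\dots,\hat\mu^{(L)}$, so $m=JKL$. We write $\|\cdot\|$ for the $l_2$-norm and $\Phi$ for the standard normal distribution function. Constants $c,C>0$ may change from line to line. They depend only on $\sigma$ and on the density and tail bounds, where those are assumed.

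Besides standard concentration and VC inequalities [11], we use two results.

- **(BE)** [12] Let a sum of independent centered vectors $Y_j$ in $\mathbb R$ or $\mathbb R^2$ have identity covariance. Then its probability of lying in any convex set differs from the standard Gaussian one by at most $C\sum_jE\|Y_j\|^3$.
- **(RV)** [13] If independent real variables have densities bounded by $\kappa$, then every linear combination with a unit coefficient vector has density bounded by $\sqrt2\kappa$.

Consider one block $B$ with $i$-th column $b$, and let $v'$ be $v$ with its $i$-th entry set to zero. Then

$$J\bar X_i(v)=v_i\|b\|^2+\langle b,Bv'\rangle .\tag{1}$$

For $b,v'\neq0$, applying (BE) conditionally on $b$ gives

$$\sup_r\left|P\Big(\frac{\langle b,Bv'\rangle}{\|b\|\|v'\|}\le r\,\Big|\,b\Big)-\Phi(r)\right|\le C\ell(b)\frac{\|v'\|_\infty}{\|v'\|},\qquad \ell(b):=\frac{\|b\|_3^3}{\|b\|^3}\le1.\tag{2}$$

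The lower tail bound for sums of nonnegative variables and the estimate $P(\|b\|\le2\sqrt J)\ge3/4$ yield, respectively,

$$P(\|b\|^2<J/2)\le e^{-cJ},\qquad E\,\Phi(-q\sqrt J/\|b\|)\le\tfrac12-cq\quad(0\le q\le1),\tag{3}$$

where the integrand is read as $0$ at $b=0$. If $a$ has a bounded density, then also

$$E\|b\|^{-1}\le C/\sqrt J.\tag{4}$$

Indeed, $E(b_1^2+b_2^2)^{-1/2}\le C$, and Jensen's inequality over $\lfloor J/2\rfloor$ disjoint pairs of entries gives (4).

**Lemma 1.** *Let $x$ be a unit vector with $\|x\|_\infty\le\sqrt{2/s}$. For all $i$, both signs, and $0\le q\le1$,*

$$P\big(\pm\bar X_i(x)>q/\sqrt J\big)\le\tfrac12-cq+C\sqrt{J/s}.$$

*Proof.* We have $1/2\le\|x'\|^2\le1$. By (1) and (2), the probability given $b$ is at most $\Phi(-q\sqrt J/\|b\|)+C(\|b\|+1)/\sqrt s$. Now take expectations and use (3). □

A flat signal therefore moves the signs of the block means only slightly. A few blocks with mean exactly zero can hide it completely.

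**Theorem 2.** *Assume $L\le n$ and*

$$\frac{s}{JL}\ge C\Big(K\sqrt{J/s}+\sqrt{K\log n}\Big).$$

*With probability at least $1-1/n$, there is an $s$-sparse unit vector $x$ with $\hat\mu^{(l)}(x)=0$ for all $l\in[L]$.*

*Proof.* Let $w=\lfloor s/(2JL)\rfloor$. Consider the polytope of vectors in $[-1,1]^s\times\{0\}^{n-s}$ that are annihilated by the first $\min(w,K)$ blocks of every batch. These are at most $s/2$ equations, so a vertex has at least $s/2$ entries equal to $\pm1$. Normalizing a vertex gives a unit vector $x$ with $\|x\|_\infty\le\sqrt{2/s}$. If $w\ge K$, we are done.

Otherwise, $x$ is independent of the remaining blocks. Fix a batch and a coordinate. By Lemma 1 with $q=0$ and Hoeffding's inequality, with probability at least $1-n^{-4}$ the number of positive block means is at most

$$\frac{K-w}2+CK\sqrt{J/s}+\sqrt{2K\log n}<\frac K2 .$$

The same holds for the negative ones, and then the median is zero. A union bound over signs, coordinates, and batches completes the proof. □

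Theorem 2 applies to every admissible distribution, including the Gaussian.

## III. Lower Bounds for the Iterative Algorithm

We study the algorithm of [2] with arbitrary thresholds. The original choice for unit vectors is $\gamma_l=\alpha^l/(2\sqrt s)$ with $\alpha\in(0,1)$. The operator $h_\gamma$ sets all entries of modulus less than $\gamma$ to zero.

> **Algorithm 1** Iterative median-of-means with general thresholds
>
> **Input:** $A$, $y=Ax$, and deterministic thresholds $\gamma_1,\dots,\gamma_L>0$.
>
> Set $x^{(0)}=0$.
>
> **for** $l=1$ to $L$ **do** $\;x^{(l)}=x^{(l-1)}+h_{\gamma_l}\big(\hat\mu^{(l)}(x-x^{(l-1)})\big)$
>
> **return** $x^{(L)}$

Each update can be computed from $A$, $y$, and $x^{(l-1)}$. We will construct a signal for which one iteration selects a constant fraction of all indices. The first lemma shows that later iterations cannot repair this.

**Lemma 3.** *Let $a$ have a bounded density, and let $x$ be independent of the batches after the $l$-th. Condition on $x$ and the first $l$ batches, and suppose that $x-x^{(l)}$ has at least $n/4$ entries of modulus at least $\theta>0$. Then $\|x-x^{(L)}\|\ge\theta\sqrt{n/8}$ with probability at least $1-Cm/\sqrt n$.*

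*Proof.* We may assume $n\ge72$. Call each of these indices alive until its residual first drops below $\theta$ in modulus. While at least $n/8$ indices are alive, the residual $v$ satisfies $\|v'\|\ge\theta\sqrt n/3$ for every $i$. An update either keeps $v_i$ or replaces it by $v_i-\bar X_i^{(k)}(v)$ for some $k$. By (1), (RV), and (4),

$$P\big(|v_i-\bar X^{(k)}_i(v)|<\theta\big)\le E\frac{CJ\theta}{\|b\|\|v'\|}\le C\sqrt{J/n}.$$

The expected number of indices lost in all such updates is thus at most $Cm\sqrt n$. By Markov's inequality, $n/8$ or more are lost with probability at most $Cm/\sqrt n$. □

Choosing the support after seeing $A$ allows us to prescribe the distribution of the active columns.

**Lemma 4.** *Let $\nu_1,\dots,\nu_s$ be distributions on $\mathbb R^M$ with densities $f_r$ relative to the distribution of a column of a batch. Assume $E[f_r^2]\le\Lambda$ and $n\ge8\Lambda s^4$. Using only the first $\lfloor n/2\rfloor$ columns of the batch and auxiliary randomness, one can select $s$ of these columns whose joint distribution is within total variation distance $2/s$ of $\nu_1\otimes\dots\otimes\nu_s$.*

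*Proof.* Form $s$ disjoint pools of at least $n/(4s)$ columns each. In pool $r$, accept each column with probability $\min(1,f_r/(\Lambda s^2))$, and select the first accepted one, or an arbitrary one if there is none. Since $E(f_r-\Lambda s^2)_+\le s^{-2}$, an accepted column has a distribution within $s^{-2}$ of $\nu_r$. The acceptance probability is at least $1/(2\Lambda s^2)$, so a pool has no accepted column with probability at most $e^{-s}$. Summing over the pools proves the claim. □

We say that $a$ satisfies **(H)** if it has a bounded density and $P(a\ge t)\ge ct^{-5}$ for $t\ge1$. One example is the standardized Student-t distribution with five degrees of freedom. Another is the *standardized Pareto distribution*, obtained by centering and scaling the density $5t^{-6}$ on $[1,\infty)$. The latter is skewed: it has $P(a<0)=1-(4/5)^5>2/3$, and its self-normalized sums are biased.

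**Lemma 5.** *For the standardized Pareto distribution, $Y:=\sum_jb_j/\|b\|$ satisfies $E[Y]\le-c/\sqrt J$ and $E|Y|^3\le C$.*

*Proof.* The second claim follows from $E|\sum_jb_j|^3\le CJ^{3/2}$, the bound $|Y|\le\sqrt J$, and (3).

For the first, let $\Delta(t)=P(a>t)-P(a<-t)$. The density of $a$ is strictly decreasing on its support $[-t_0,\infty)$. Hence $\Delta$ is increasing on $[0,t_0]$ and positive on $[t_0,\infty)$. As $\int_0^\infty\Delta=E[a]=0$, it changes sign exactly once, from negative to positive, at some $t_1>0$.

For $R>0$, the odd function $\psi(t)=t/\sqrt{t^2+R}$ has $\psi''(t)=-3Rt(t^2+R)^{-5/2}$. Therefore,

$$E\psi(a)=\int_0^\infty\big(\psi'(t)-\psi'(t_1)\big)\Delta(t)\,dt\le-cR(1+R)^{-5/2}.$$

Here the integrand is nonpositive, and we kept only $t\le t_1/2$. Now take $R=\sum_{j\ge2}b_j^2$. By the Paley–Zygmund and Markov inequalities, $R\in[cJ,CJ]$ with probability at least $c$. Thus $E[Y]=J\,E[b_1/\|b\|]\le-c/\sqrt J$. □

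This leads to the main result.

**Theorem 6.** *There are constants $c_*,s_0>0$ such that the following holds. Let $s\ge s_0$ and $(sm)^{100}\le n\le\exp(s^{1/3})$. Assume that either*

*(a) $a$ is standardized Pareto and $M\le c_*\big(s^2/J^2+s^{3/2}\sqrt J+sJ\big)$, or*

*(b) $a$ satisfies (H) and $m\le c_*\big(s^{3/2}/\sqrt{J+\log n}+sJ\big)$.*

*Then, for any deterministic thresholds, with probability at least $1-C/s$ there is an $s$-sparse unit vector $x$ for which the output of Algorithm 1 satisfies*

$$\|x^{(L)}-x\|\ge1 .$$

*In particular, this happens for all $J,K,L$ with $m\le c_*s^{8/5}$ in the Pareto case, and with $m\le c_*s^{4/3}/2$ under (H).*

*Proof.* The last sentence follows by comparing $J$ with $s^{1/5}$ and $s^{1/3}$, respectively. We take $c_*\le1/4$.

If (b) holds and $K>s$, then $m>sJ$, and so $m\le2c_*s^{3/2}/\sqrt{J+\log n}$. Since $s/(JL)=sK/m$, Theorem 2 applies when $c_*$ is small. For the vector it provides, all iterates are zero.

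In each remaining case, we specify a level $\theta\ge s^{-1/2}$ and product distributions $\nu_r$. Let $l_*$ be the first index with $\gamma_{l_*}\le\theta$. Select a set $S$ of $s$ columns from batch $l_*$ by Lemma 4, and put $x=s^{-1/2}\mathbf 1_S$. If there is no such index, take $S=[s]$. We will verify two properties.

- **(Q)** For fixed $S$, with probability at least $1-C/s$, every batch satisfies $\|\hat\mu^{(l)}(x)\|_\infty\le\theta$.
- **(P)** If the columns in $S$ of a batch have distribution $\bigotimes_r\nu_r$, then $P(|\hat\mu_i(x)|<\theta)\le C/s$ for each $i>n/2$.

These imply the theorem. As $S$ is independent of the batches before $l_*$, property (Q) gives $x^{(l_*-1)}=0$, or $x^{(L)}=0$ if $l_*$ does not exist. By (P), Lemma 4, and Markov's inequality, $x^{(l_*)}$ then has at least $n/4$ entries outside $S$ of modulus at least $\theta$. Lemma 3 gives a final error of at least $\theta\sqrt{n/8}\ge1$. The total failure probability is at most $C/s$.

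In Cases I and II, let $T=n^{1/6}$. For $r\le\min(s,K)$, let $\nu_r$ be the column distribution conditioned on the entry in the first row of block $r$ being at least $T$. Leave any other $\nu_r$ unconditioned. Lemma 4 applies with $\Lambda=Cn^{5/6}$. In each of these *spiked* blocks, Chebyshev's inequality shows that $z=Bx$ satisfies

$$P\big(z_1<T/(2\sqrt s)\big)\le4s/T^2.\tag{5}$$

– **Case I: $K\le s$, under (a) or (b).**
Set $\theta=n^{1/7}$. In an unconditioned block, $E[\bar X_i^4]\le C$ for $i\notin S$ and $E[\bar X_i^2]\le C$ for $i\in S$. The median can exceed $\theta$ in modulus only if at least two block means do. Hence (Q) fails with probability at most

$$CL\big(nK^2\theta^{-8}+sK\theta^{-2}\big)\le C/s .$$

For (P), all blocks are spiked. We have $J\bar X_i=\langle b,z\rangle$, where $b$ is independent of $z$ and $b_1$ has a bounded density. The median equals one of the block means, so (5) gives

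$$P(|\hat\mu_i(x)|<\theta)\le K\big(4s/T^2+CJ\theta\sqrt s/T\big)\le Csm\,n^{-1/42}\le C/s .$$

It remains to treat (a) with $K>s$. Then $M\le4c_*\max(s^2/J^2,\,s^{3/2}\sqrt J)$. Put

$$q=C_1\Big(\sqrt{J/s}+\sqrt{(\log n)/K}\Big),\qquad\theta=q/\sqrt J ,$$

where the large constant $C_1$ is fixed before $c_*$ and $s_0$. In both remaining cases, we will see that $q\le1$. Lemma 1 and Hoeffding's inequality then give $P(\pm\hat\mu_i(x)>\theta)\le n^{-3}$, which proves (Q). For (P), it suffices to show

$$\frac1K\sum_{k=1}^KP\big(\bar X_i^{(k)}(x)\le-\theta\big)\ge\frac12+q.\tag{6}$$

Indeed, the blocks remain independent, so (6) implies $P(\hat\mu_i(x)>-\theta)\le e^{-2Kq^2}\le n^{-2}$.

– **Case II: $K>s$ and $J\ge s^{1/5}$.**
In a spiked block, $J\bar X_i$ equals $b_1z_1$ plus a centered term of variance $J-1$. Since $T/\sqrt{sJ}\to\infty$ as $s\to\infty$, (5) gives $P(\bar X_i\le-\theta)\ge P(a<0)-o(1)\ge0.6$. In any other block, (2) and (4) bound this probability below by $1/2-Cq$. The left side of (6) is therefore at least $1/2+s/(10K)-Cq$.

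In this case $M\le4c_*s^{3/2}\sqrt J$, and so

$$\frac{q}{s/K}=C_1\Big(\frac{M}{s^{3/2}\sqrt J}+\frac{\sqrt{K\log n}}s\Big)\le C_1\big(4c_*+s^{-1/12}\big).$$

For small $c_*$ and large $s_0$, this proves $q\le1$ and (6).

– **Case III: $K>s$ and $J<s^{1/5}$.**
Here we shift all measurements slightly. Let $\varphi(t)=\mathbf 1\{t>0\}-P(a>0)$, and let $\lambda>0$ be a small constant. Under each $\nu_r$, let the entries be iid. with density $1+\lambda\varphi/\sqrt M$ relative to the distribution of $a$. Then $E[f_r^2]\le(1+1/M)^M\le e$, so Lemma 4 applies.

The tilted entries have a variance $\varsigma^2\in[1/2,2]$ and bounded third moments. The entries of $Bx$ have mean

$$\kappa=\lambda E[a_+]\sqrt{s/M}\le\lambda/\sqrt J .$$

We apply (BE) given $b$, followed by (4), the inequality $\Phi(-r)\ge\frac12-r/\sqrt{2\pi}-C|r|^3$, and Lemma 5. This yields

$$P(\bar X_i\le-\theta)\ge E\,\Phi\Big(-\frac{J\theta/\|b\|+\kappa Y}{\varsigma}\Big)-\frac C{\sqrt s}\ge\frac12+\frac{c\kappa}{\sqrt J}-C\kappa^3-Cq .$$

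For small $\lambda$, the right side is at least $1/2+c\sqrt{s/(MJ)}-Cq$. Since $M\le4c_*s^2/J^2$,

$$\frac q{\sqrt{s/(MJ)}}=C_1\Big(\frac{J\sqrt M}s+J\sqrt{\frac{\log n}s}\Big)\le C_1\big(2\sqrt{c_*}+s^{-2/15}\big).$$

Again, $q\le1$ and (6) follow. □

The block size in [2] satisfies $J\ge s$. For this choice, part (b) shows that uniform recovery needs on the order of $s^2$ measurements.

## IV. Matching Upper Bounds

We now show that there are no further obstructions. The main step is to average the signs of the block errors over many coordinates. This average has a much smaller second moment than a single sign, and the following standard symmetrization bound exploits that.

**Lemma 7.** *Let $\mathcal G$ be a class of $[-1,1]$-valued functions with at most $\mathcal N$ restrictions to any $2K$ points. Let $g_1,\dots,g_K$ denote the values of $g$ on an iid. sample, and let $D\ge1$. With probability at least $1-4\mathcal Ne^{-D}$, all $g\in\mathcal G$ satisfy*

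$$\frac1K\sum_kg_k\le E[g]+10\sqrt{D\,E[g^2]/K}+3D/K .$$

*Proof.* Let $g_k'$ be the values on an independent second sample. Swap the two points of each pair at random and apply Hoeffding's inequality. Outside an event of probability $2\mathcal Ne^{-D}$,

$$\sum_kc_k\le\Big(2D\sum_kc_k^2\Big)^{1/2}\tag{7}$$

holds for all $g$, both for $c_k=g_k-g_k'$ and for $c_k=g_k^2-g_k'^2$.

Put $U=\sum g_k^2$ and $U'=\sum g_k'^2$. The second instance of (7) gives $U-U'\le\sqrt{2D(U+U')}$, hence $U\le3U'+2D$. For any $g$ chosen from the first sample, with conditional probability at least $1/2$ we have both $U'\le4KE[g^2]$ and $\sum g_k'\le KE[g]+2\sqrt{KE[g^2]}$. The first instance of (7) then gives the asserted inequality. A violating $g$ therefore exists with probability at most $4\mathcal Ne^{-D}$. □

For a unit vector $v$, a number $q\ge0$, and a set $I$ of $t$ indices, define the following functions of one block:

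$$\xi_i=\begin{cases}1&\text{if }\bar X_i(v)-v_i>q/\sqrt J,\\-1&\text{otherwise,}\end{cases}\qquad g=\frac1t\sum_{i\in I}\xi_i.\tag{8}$$

**Lemma 8.** *Let $J\ge C\log n$ and $0\le q\le1$. Put $u=\|v\|_\infty$ and $\omega=\min(u,t^{-1/2})+u/\sqrt J$. Then*

$$E[g]\le-cq+C\omega,\qquad E[g^2]\le t^{-1}+C(J^{-2}+q+\omega).$$

*Proof.* Since $t^{-1}\sum_{i\in I}|v_i|\le\min(u,t^{-1/2})$, it suffices to prove, for $i\ne j$,

$$E[\xi_i]\le-cq+C\big(|v_i|+u/\sqrt J\big),\qquad E[\xi_i\xi_j]\le C\big(J^{-2}+q+|v_i|+|v_j|+u/\sqrt J\big).$$

We may assume that the entries $v_i,v_j$ involved have modulus at most $1/2$, as the bounds are trivial otherwise. Let $b,\tilde b$ be columns $i,j$ of the block. By (3) and $u\ge n^{-1/2}$, the event that either has squared norm below $J/2$ has probability at most $Cu/\sqrt J$. On its complement, $\ell(b)$ and $\ell(\tilde b)$ have expectation at most $C/\sqrt J$.

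By (1) and (2), for $\|b\|^2\ge J/2$,

$$P(\xi_i=1\mid b)\le\Phi\big(-q\sqrt J/\|b\|\big)+C|v_i|\frac{|\|b\|^2-J|}{\sqrt J}+C\ell(b)u .$$

Together with (3) and $E|\|b\|^2-J|\le\sigma\sqrt J$, this proves the first bound.

For the second, let $w$ be $v$ with entries $i,j$ set to zero, so that $\|w\|^2\ge1/2$. Then $\xi_i=1$ exactly when $\langle b,Bw\rangle+R>0$, where

$$R=(\|b\|^2-J)v_i+\langle b,\tilde b\rangle v_j-q\sqrt J,\qquad E|R|\le C\sqrt J\,(|v_i|+|v_j|+q).$$

The analogous statement holds for $\xi_j$. Let $\beta=b/\|b\|$ and $\tilde\beta=\tilde b/\|\tilde b\|$, with $0/0=0$. Given $b$ and $\tilde b$, the variables $\langle b,Bw\rangle$ and $\langle\tilde b,Bw\rangle$ have correlation $\rho=\langle\beta,\tilde\beta\rangle$. From $E\langle b,\tilde b\rangle^4\le CJ^2$ and (3), we get $E[\rho^4]\le CJ^{-2}$. In particular, $P(|\rho|>1/2)\le CJ^{-2}$.

For $|\rho|\le1/2$, apply (BE) in $\mathbb R^2$ to the four quadrants. The signs of two centered Gaussians with correlation $\rho$ have expected product $\frac2\pi\arcsin\rho$. We obtain

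$$E[\xi_i\xi_j]\le\tfrac2\pi E[\arcsin\rho]+C\big(J^{-2}+q+|v_i|+|v_j|+u/\sqrt J\big).$$

As $\arcsin\rho=\rho+\rho^3/6+\mathcal O(\rho^4)$, it remains to bound

$$E[\rho]=\sum_k(E\beta_k)^2,\qquad E[\rho^3]=\sum_{k,l,r}(E\beta_k\beta_l\beta_r)^2 .$$

Up to errors $e^{-cJ}$, we may restrict each expectation below to the event $\sum_{k\ge4}b_k^2\ge J/2$. This gives $E|\beta_1|^3\le CJ^{-3/2}$. Next, consider $b_1Z\|b\|^{-p}$ with $(Z,p)=(1,1)$, $(b_2^2,3)$, or $(b_2b_3,3)$. Replacing $\|b\|^2$ by $\|b\|^2-b_1^2$ makes its expectation zero and changes its value by at most $C|b_1|^3|Z|J^{-p/2-1}$. Hence

$$|E\beta_1|\le CJ^{-3/2},\qquad|E\beta_1\beta_2^2|+|E\beta_1\beta_2\beta_3|\le CJ^{-5/2}.$$

By exchangeability, both sums are at most $CJ^{-2}$. □

From now on, $d:=s\log n$, and $e_t^*$ denotes the $t$-th largest modulus among the entries of a vector $e$.

**Theorem 9.** *Let $J\ge C\log n$, $K\ge Cd$, and $M\le n$. With probability at least $1-n^{-2}$, for all $2s$-sparse $v$ and all $t\le2s$, the error $e=\hat\mu(v)-v$ satisfies*

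$$\|e\|_\infty\le C\Big(\frac{\|v\|_\infty}{\sqrt J}+\|v\|\sqrt{\frac dM}\Big),\qquad e_t^*\le C\Big(\frac{\|v\|_\infty}J+\|v\|\Big(\frac\chi{\sqrt t}+\zeta\Big)\Big).\tag{9}$$

*One may take*

*(a) $\chi=J^{-1/2}$ and $\zeta=J^{-1}\sqrt{d/M}+d\sqrt J/M$ in general;*

*(b) $\chi=J^{-1/2}+\sqrt{d/K}$ and $\zeta=d/(M\sqrt J)$ if $a$ is symmetric with bounded density.*

*Proof.* By homogeneity, let $\|v\|=1$. Negative errors are handled by passing to $-v$, and each exceptional event below can be given probability at most $n^{-4}$.

Consider all functions (8) with $2s$-sparse $v$ and $|I|\le2s$. For a fixed support and a fixed $I$, their values on $2K$ blocks are determined by the signs of at most $4Ks$ linear forms in $(v,q)\in\mathbb R^{2s+1}$. Sauer's lemma gives

$$\mathcal N\le n^{4s}(4Ks+1)^{2s+1}\le e^{Cd}.$$

Thus Lemma 7 applies with $D=Cd$. Moreover,

$$e_i>q/\sqrt J\ \text{ for all }i\in I\quad\Longrightarrow\quad\textstyle\sum_kg_k>0.\tag{10}$$

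Since $\operatorname{Var}[\bar X_i(v)]\le\sigma^2/J$, the choice $q=2\sigma$ gives $E[g]\le-1/2$. Lemma 7 and (10) then show

$$\|e\|_\infty\le2\sigma/\sqrt J.\tag{11}$$

– **Part (a).**
For $q\le1$, Lemmas 7 and 8 and the inequality of arithmetic and geometric means show that $\sum_kg_k>0$ forces

$$q<q_t:=C\Big(\omega+(t^{-1/2}+J^{-1})\sqrt{d/K}+d/K\Big).$$

If $q_t\le1$, then (10), applied to both signs, gives $e^*_{2t-1}\le q_t/\sqrt J$. If $q_t>1$, then (11) gives the same bound up to a constant. The case $t=1$ is the first inequality in (9). Replacing $t$ by $\lceil t/2\rceil$ gives the second.

– **Part (b).**
We sharpen Lemma 7 by showing that $g$ is small on most blocks. Add $K$ independent blocks. The $2K$ blocks have the following two properties with high probability.

First, for every $v$, at most $N_0:=\lceil Cd/J\rceil$ blocks are *short*, meaning that $\|Bv\|^2<c_0^2J/2$. Here $c_0$ is chosen by (RV) such that each entry of $Bv$ has modulus at most $c_0$ with probability at most $1/4$. Fix $N_0$ blocks, and apply Lemma 7 to their $N_0J$ rows and the indicators of this event, with $D=cN_0J$. Outside probability $e^{Cd-cN_0J}$, for every $v$ at least half of these entries exceed $c_0$ in modulus, so the blocks are not all short. As $J\ge C\log n$, a union bound over the at most $(2n)^{N_0}$ choices of blocks proves the property.

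Second, let $\Delta_k(I)$ be the largest difference, over all halfspaces of $\mathbb R^J$, between the empirical measure of the columns $i\in I$ of block $k$ and their distribution. The VC bound gives $E\Delta_k(I)\le C\sqrt{J/t}$. The bounded differences inequality then gives $E\exp(ct\Delta_k(I)^2)\le e^{CJ}$. By independence, Markov's inequality, and a union bound,

$$\sum_{k\le2K}\Delta_k(I)^2\le CKJ/t\qquad\text{for all }I\text{ with }|I|=t\le2s .$$

Now restrict to sets $I$ on which $|v_i|\le t^{-1/2}$. With $z=Bv$, the sign $\xi_i$ compares $\langle b,z\rangle$ with a number of modulus at most $\tau=q\sqrt J+J/\sqrt t$. For any fixed $z$, symmetry and (RV) show that the halfspaces $\{b:\langle b,z\rangle>\pm\tau\}$ have probability within $C\tau/\|z\|$ of $1/2$. Since $\Delta_k(I)$ covers all halfspaces, every block that is not short satisfies

$$|g_k|\le2\Delta_k(I)+C\big(q+\sqrt{J/t}\big).$$

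Let $c_k=g_k-g_k'$. Remove the $N_0$ terms of largest modulus, a choice that is invariant under swaps, and apply (7) to the rest. Their sum of squares is at most the sum over all pairs without a short block. Hence

$$\sum_kc_k\le2N_0+C\sqrt{dK}\,\big(q+\sqrt{J/t}\big).$$

For any $g$ chosen from the first sample, $\sum_kg'_k\le KE[g]+2\sqrt K$ with conditional probability at least $3/4$. As in Lemma 7, we conclude that, uniformly,

$$\frac1K\sum_kg_k\le E[g]+\frac{Cd}M+C\sqrt{\frac dK}\,\big(q+\sqrt{J/t}\big).$$

By Lemma 8 and $K\ge Cd$, for $q\le1$ the inequality $\sum_kg_k>0$ forces

$$q<q_t:=C\Big(t^{-1/2}+u/\sqrt J+d/M+\sqrt{dJ/(Kt)}\Big).$$

Fewer than $t$ coordinates were excluded. As in part (a), we get $e^*_{3t-2}\le Cq_t/\sqrt J$, and replacing $t$ by $\lceil t/3\rceil$ completes the proof. □

**Theorem 10.** *Let $m\le n$, $J\ge C(L+\log n)$, and $\gamma_l=2^{-l}$. Assume that either*

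*(a) $M\ge C\big(s^2/J^2+s^{3/2}\sqrt J+sJ\big)\log n$, or*

*(b) $a$ is symmetric with bounded density, $J\ge s^{1/3}$, and $K\ge C(L+\log n)\,s\log n$.*

*Then, with probability at least $1-1/n$, the output of Algorithm 1 satisfies*

$$\|x^{(L)}-x\|\le3\sqrt s\,2^{-L}$$

*for all $s$-sparse $x$ with $\|x\|\le1$. The same holds if one batch is reused in all iterations.*

*Proof.* We may assume that (9) holds for every batch. The rest of the argument is deterministic. Fix a small constant $\delta>0$, and then a constant $\delta'>0$ much smaller than $\delta$. If the constants in the hypotheses are large enough, then in both cases $J$ is large in terms of $\delta$, and

$$\chi\sqrt{L+\log n}\le\delta',\qquad\zeta\sqrt s\le\delta',\qquad\sqrt{sd/M}\le\delta'J .$$

We show by induction that $v=x-x^{(l-1)}$ and $\gamma=2^{-l}$ satisfy

$$|\operatorname{supp}v|\le s+(l-1)s/L,\qquad\|v\|\le6\sqrt s\,\gamma,\qquad\|v\|_\infty\le\delta J\gamma .$$

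This is clear for $l=1$. Given these bounds for some $l\le L$, (9) yields

$$\|e\|_\infty\le C\gamma(\delta\sqrt J+\delta'J)\le\delta J\gamma/4,\qquad e_t^*\le C\gamma\big(\delta+\delta'+\chi\sqrt{s/t}\big).$$

Taking $t=\lceil s/L\rceil$ shows that at most $s/L$ entries of $e$ have modulus at least $\gamma$. Summing the squares gives $\sum_{t\le2s}(e_t^*)^2\le s\gamma^2$.

The next residual is $v^+=v-h_\gamma(v+e)$. It satisfies $|v_i^+|\le\gamma+|e_i|$, and outside $\operatorname{supp}v$ it vanishes unless $|e_i|\ge\gamma$. The support therefore grows by at most $s/L$, and

$$\|v^+\|\le\sqrt{2s}\,\gamma+\sqrt s\,\gamma\le3\sqrt s\,\gamma,\qquad\|v^+\|_\infty\le\delta J\gamma/2 .$$

This closes the induction, and the case $l=L$ gives the claim. □

**Remark 11.** *Let $n=s^p$ with a fixed integer $p\ge260$, let $\epsilon\in(0,1)$ be fixed or polynomially small in $s$, and let $s$ be large. Choose $L=\lceil\log_2(3\sqrt s/\epsilon)\rceil$. With $J=\lceil s^{1/5}\rceil$, Theorem 10(a) gives uniform accuracy $\epsilon$ from $\mathcal O(s^{8/5}\log^2s)$ measurements. With $J=\lceil s^{1/3}\rceil$, Theorem 10(b) needs $\mathcal O(s^{4/3}\log^3s)$. By Theorem 6, these exponents are optimal for the Pareto and the Student-t distribution, respectively. We have not tried to minimize $p$.*

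**Remark 12.** *Subtracting rows and measurements in pairs and dividing by $\sqrt2$ makes the entries symmetric. This preprocessing achieves the exponent $4/3$ for every admissible distribution with bounded density. It also preserves (H), so by Theorem 6(b) it cannot do better in general.*

## V. Conclusion

In sufficiently high dimension, the nearly linear guarantee of [2] cannot be made uniform by retuning the algorithm. Large blocks are costly because a support of size $s$ can place an outlier in $s$ different blocks. Small blocks are costly because the median then reacts to skewness and to blocks that annihilate the signal. Balancing these effects gives the exponents $8/5$ and $4/3$.

Two questions remain. Theorem 6 treats fresh batches, as in [2]. For a reused batch, our only lower bound is Theorem 2 with $L=1$, under which the iterates stay at zero forever. We also have not analyzed the variant in [2] that takes a further median over permutations of the measurements.

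## References

[1] E. J. Candès, J. K. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, no. 8, pp. 1207–1223, 2006.

[2] T. Fuchs, F. Krahmer, and R. Kueng, "Greedy-type sparse recovery from heavy-tailed measurements," in *Proc. SampTA*, 2023.

[3] T. Fuchs, "Median-of-means for sparse models: Fast sparsifying transforms and recovery from heavy-tailed measurements," Ph.D. dissertation, Technische Universität München, 2025.

[4] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, no. 3, pp. 881–904, 2017.

[5] L. Liu, T. Li, and C. Caramanis, "High dimensional robust M-estimation: Arbitrary corruption and heavy tails," arXiv:1901.08237, 2019.

[6] K. Zhou, X. Zhang, W. Zhang, and D. Wang, "Two-stage robust sparse gradient methods for regression under heavy-tailed designs," arXiv:2601.05669, 2026.

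[7] Z. Chen, J. Li, K. Tian, and Y. Zhu, "Separating oblivious and adaptive models of variable selection," arXiv:2602.16568, 2026.

[8] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, M. Shechner, and U. Stemmer, "On the robustness of CountSketch to adaptive inputs," arXiv:2202.13736, 2022.

[9] I. Aden-Ali, Y. Cherapanamjeri, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy, "Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms," arXiv:2611.20176, 2026.

[10] S. Minsker, "Distributed statistical estimation and rates of convergence in normal approximation," *Electron. J. Stat.*, vol. 13, no. 2, pp. 5213–5252, 2019.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[12] V. Bentkus, "A Lyapunov-type bound in $\mathbb R^d$," *Theory Probab. Appl.*, vol. 49, no. 2, pp. 311–323, 2005.

[13] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, no. 19, pp. 9594–9617, 2015.
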